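# How Many Elite Observations Does a Support Vector Machine Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elite-driven support vector machines (EDSVM) guide a classifier with the slacks of a benchmark model on a selected set of elite observations. We ask how large this set has to be. For linear classifiers in $\mathbb R^p$, knowing all $n$ slacks improves the excess risk over the benchmark from order $n^{-1/2}$ to order $n^{-1}$. We show that $(p+1)(p+2)$ slacks, requested sequentially, always suffice to reproduce the fully guided classifier exactly. Our main result is that this order is optimal. With at most $c_0p^2$ slacks, no procedure returning a linear classifier improves on the worst-case rate $n^{-1/2}$, even when the benchmark is the best linear rule. The threshold falls to order $p$ if the procedure may return a vote of linear classifiers. If the elite set is fixed before any slack is read, then $m$ elites give a linear classifier the rate $p/\sqrt{mn}$, up to a logarithmic factor.

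## 1 Introduction

A soft-margin support vector machine (SVM) has to estimate a hyperplane and, at the same time, decide which observations may violate its margin. Vapnik and Vashist (2009) observed that the second task is the statistically expensive one. If an oracle supplies the slacks of the best linear rule at all $n$ observations, the excess risk falls from order $\sqrt{p/n}$ to $O(p\log n/n)$.

The EDSVM of Jafari Jozani and Moeinianfar (2026) uses benchmark slacks on an elite set of only $m$ observations. Their analysis takes this set as given, and they name its adaptive selection as a direction for research. We ask how many elites are needed to obtain the full statistical benefit of the benchmark.

If the benchmark reported its decision values, $p+1$ linear equations would determine it on the sample. A slack, however, is censored: it gives an equation only when it is positive. A single positive slack can hide among $n$ zeros, so the slack vector cannot in general be recovered from a few entries. The fully guided classifier nevertheless can, and we determine the order of the cost.

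*Positioning relative to related work.* The closest result is the Oracle SVM bound just mentioned. That bound and the later theory of privileged information (Pechyony and Vapnik, 2010; Lapin et al., 2014; Sharoni and Sabato, 2023) provide the additional information at every observation. Distillation from uncensored linear outputs is analysed by Phuong and Lampert (2019). In active learning the aim is usually to recover the labels or the target, which can be costly even with comparison queries (Kane et al., 2017) or censored linear responses (Diakonikolas et al., 2026). Here all labels are known, and the aim is to do no worse than the benchmark.

Our algorithm uses small certificates, as in Clarkson (1995). Solving a program with guessed data and querying its support is an idea from stochastic packing (Yamaguchi and Maehara, 2018). Helly numbers also govern proper learning without a benchmark (Bousquet et al., 2020). We know of no earlier bound on the number of slacks that the fast rate requires.

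*Contributions.*

(i) We give a deterministic procedure that computes the fully guided classifier from at most $(p+1)(p+2)$ slacks, whatever the sample size (Theorem 3.1).

(ii) We prove that for $m\le c_0p^2$ the minimax excess risk of a linear classifier is at least of order $e^{-c_1m/p}\sqrt{p/n}$. The rate therefore changes from $n^{-1/2}$ to $n^{-1}$ at $m=\Theta(p^2)$ (Theorem 4.4).

(iii) We show that the corresponding threshold for unrestricted classifiers is $\Theta(p)$ (Theorem 5.1).

(iv) We determine, up to a logarithm, the rate for elite sets fixed in advance (Theorem 5.2). We also show that the barrier in (ii) depends on linear dependencies among the observations (Proposition 5.4).

Section 2 recalls the fully guided classifier, and Section 3 computes it from a small elite set. Section 4 proves the lower bound, Section 5 treats other protocols, and Section 6 describes what remains open.

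## 2 Background on Slack-Guided Support Vector Machines

Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be i.i.d. from a law $\mathbb P$ on $\mathbb R^p\times\{-1,+1\}$, with $n\ge p\ge1$. Put $d=p+1$ and $z=y(1,\mathbf x)\in\mathbb R^d$. We identify the linear rule $f(\mathbf x)=\beta_0+\mathbf x^\top\boldsymbol\beta$ with $w=(\beta_0,\boldsymbol\beta)$, so that its margin is $\langle w,z\rangle$. The risk of a rule is $R(f)=\mathbb P(Yf(\mathbf X)\le0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

The benchmark is a fixed linear rule $w^*$, with slacks $\xi_i^*=(1-\langle w^*,z_i\rangle)_+$. Given an elite set $\mathcal S^*$, the hinge-based EDSVM minimizes
$$
\tfrac12\|\boldsymbol\beta\|^2+C\Big[\omega\sum_{i=1}^n\xi_i+(1-\omega)\sum_{i\in\mathcal S^*}(\xi_i-\xi_i^*)^2\Big]
$$
subject to $\langle w,z_i\rangle\ge1-\xi_i$ and $\xi_i\ge0$. Guidance is complete when every observation is elite, $\omega=0$ and $C=\infty$, which forces $\xi=\xi^*$. We therefore consider the program
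$$
\mathrm P(\xi):\qquad \min_w\ \|\boldsymbol\beta\|\quad\text{subject to}\quad\langle w,z_i\rangle\ge1-\xi_i,\quad i=1,\dots,n,
$$
with ties broken by minimizing $|\beta_0|$. When feasible, it has a unique solution.

The benchmark is feasible for $\mathrm P(\xi^*)$. We call the solution $\hat w_{\rm full}$ of this program the *fully guided classifier*. It is the Oracle SVM of Vapnik and Vashist. The three results of this section are standard.

**Lemma 2.1 (Certificates).** *If $\mathrm P(\xi)$ is infeasible, some set of at most $d+1$ of its constraints is infeasible. Otherwise some set of at most $d$ of its constraints gives the same solution.*

*Proof.* The first claim is Helly's theorem. For the second, let $O$ be the set of vectors lexicographically better than the solution. It is convex because the Euclidean ball is strictly convex. Apply Helly's theorem to $O$ and the $n$ halfspaces, noting that any subfamily with empty intersection must include $O$. ∎

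In either case we call such a set of constraints a *certificate*.

**Proposition 2.2 (The value of all slacks).** *For every $\mathbb P$ and $w^*$,*
$$\mathbb E R(\hat w_{\rm full})-R(w^*)\le d/(n+1).$$
*Every procedure, even one that sees all slacks, has expected excess risk at least $p/(8n)$ for some pair $(\mathbb P,w^*)$ with $R(w^*)=0$.*

*Proof.* We use the leave-one-out argument of Calafiore and Campi (2005). Among $n+1$ observations, deleting one outside a certificate leaves the solution unchanged. By exchangeability, a new observation violates $\langle\hat w_{\rm full},z\rangle\ge\min\{1,\langle w^*,z\rangle\}$ with probability at most $d/(n+1)$. Where this inequality holds, $\hat w_{\rm full}$ is correct if $w^*$ is.

For the lower bound, give each coordinate vector of $\mathbb R^p$ mass $1/(2n)$ and put the rest at the origin. Assign independent fair labels to these points and let $w^*$ interpolate them, so that all slacks vanish. Each coordinate vector is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. ∎

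**Lemma 2.3 (Relative deviations).** *Let $\mathcal A$ consist of the sets obtained by applying a fixed Boolean formula to $L$ homogeneous halfspaces or linear subspaces of $\mathbb R^d$. Let $\mathbb P_N$ be the empirical law of $N$ observations, and put $\lambda(N)=\log(e+N/d)$. There is a random variable $\Gamma_N$ with $\mathbb E\Gamma_N\lesssim Ld\lambda(N)/N$ such that, for all $A\in\mathcal A$,*
$$
|\mathbb P(A)-\mathbb P_N(A)|\le\sqrt{\mathbb P(A)\Gamma_N}+\Gamma_N,
\qquad
\mathbb P(A)\le2\mathbb P_N(A)+3\Gamma_N .
$$

*Proof.* Halfspaces and subspaces each have VC dimension at most $d$. By Sauer's lemma, $\mathcal A$ has $\exp\{O(Ld\lambda(N))\}$ traces on $2N$ points. The first inequality follows by integrating the tails in the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1), and it implies the second. ∎

## 3 From Full Guidance to a Small Elite Set

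### 3.1 Elite budgets

A *learner* sees the labelled sample but not $w^*$. It may request slacks $\xi_i^*$ one at a time, using earlier answers and private randomness, and it then returns a classifier $\hat f$. The requested indices form its elite set $\mathcal S^*$. The learner has *budget* $m$ if $\mathbb E|\mathcal S^*|\le m$ for all $(\mathbb P,w^*)$. Define
$$
\Delta(n,m)=\inf_{\text{learners with budget }m}\ \sup_{\mathbb P,\,w^*}\ \{\mathbb ER(\hat f)-R(w^*)\}.
$$
We distinguish three versions:

- $\Delta_{\rm any}$, where $\hat f$ is unrestricted;
- $\Delta_{\rm lin}$, where $\hat f$ must be linear;
- $\Delta_{\rm fix}$, where $\hat f$ must be linear and $\mathcal S^*$ is chosen from the labelled sample before any slack is read.

Our upper bounds hold for every benchmark. Our lower bounds use only benchmarks that minimize $R$ among linear rules.

### 3.2 Sequential selection

A positive slack reveals $\langle w^*,z_i\rangle=1-\xi_i^*$. Let $V$ be the span of the elite observations found to have positive slack. The benchmark is known on $V$ by linearity, so the learner can form
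$$
\xi_i^V=\begin{cases}\xi_i^*,&z_i\in V,\\0,&z_i\notin V.\end{cases}
$$
Start with $V=\{0\}$ and repeat the following steps.

1. Find a certificate $B$ for $\mathrm P(\xi^V)$.
2. Request $\xi_i^*$ for each $i\in B$ with $z_i\notin V$.
3. If no answer is positive, return the solution of $\mathrm P(\xi^V)$. Otherwise update $V$.

Deleting redundant constraints one at a time finds a certificate with $O(n)$ linear and convex quadratic programs.

**Theorem 3.1 (Exact recovery of the fully guided classifier).** *For every sample and every linear benchmark, the procedure returns $\hat w_{\rm full}$ after at most $(p+1)(p+2)$ requests.*

*Proof.* Every round but the last increases $\dim V$, and a round with $V=\mathbb R^d$ makes no request. Hence there are at most $d(d+1)$ requests.

In the last round $\xi^V=\xi^*$ on $B$, so $w^*$ satisfies the constraints in $B$. Thus $B$ does not certify infeasibility, and $\mathrm P(\xi^V)$ has a solution $w$. Since $\xi^V\le\xi^*$, this $w$ is feasible for $\mathrm P(\xi^*)$. It is also optimal under the subset $B$ of the constraints of $\mathrm P(\xi^*)$. Therefore $w=\hat w_{\rm full}$. ∎

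**Remark 3.2 (Elites chosen by the benchmark).** Someone who knows $w^*$ can nominate at most $p+1$ elites, namely a basis among the observations with positive slack. Then $\xi^V=\xi^*$. The additional factor $p$ is the cost of finding informative observations.

## 4 Lower-Bound Analysis for Linear Classifiers

In the worst case the procedure spends about $p$ requests on each positive slack. We now construct distributions on which this waste cannot be avoided.

### 4.1 Reduction to a search problem

Let $Z$ be a finite family of nonzero vectors in $\mathbb R^D$, viewed as linear forms, with positive integer weights of total $\Omega$. Write $\mathrm{wt}$ for weight and $\mathrm{err}(w)=\{z\in Z:\langle w,z\rangle\le0\}$. Call $w$ *optimal* if it minimizes $\mathrm{wt}(\mathrm{err}(w))$ over $\mathbb R^D$.

A *search problem* consists of $Z$, a finite set $W$ of optimal vectors at which no form vanishes, and marked sets $M(w)\subseteq\mathrm{err}(w)$, $w\in W$, of a common weight $\ell>0$. A vector $w'$ *solves* $w$ if $w'$ is optimal and $\mathrm{err}(w')\supseteq M(w)$.

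A query $z\in Z$ is answered by $\min\{0,\langle w,z\rangle\}$. The problem is *$q$-hard* if every strategy making at most $q$ queries solves a uniformly random $w\in W$ with probability at most $3/4$.

**Lemma 4.1 (From search to excess risk).** *Suppose a $q$-hard problem exists in dimension $D\le d$, and put $G=\lfloor d/D\rfloor$. If $m\le G(q+1)/16$, then*
$$
\Delta_{\rm lin}(n,m)\ge\frac1{256\,\Omega}\min\Big\{1,\sqrt{\frac{G\Omega}{n\ell}}\Big\}.\tag{1}
$$
*If hardness holds only against nonadaptive strategies, the same bound holds for $\Delta_{\rm fix}$.*

*Proof.* The argument is of Assouad type. Place $G$ copies of the problem in mutually orthogonal subspaces of $\mathbb R^d$. Rotate so that every $z$ has nonzero first coordinate $z^{(0)}$, and associate with $z$ the observation defined by $y(1,\mathbf x)=z/|z^{(0)}|$.

Draw $w^1,\dots,w^G$ independently and uniformly from the copies of $W$, and set $w^*=\Lambda\sum_gw^g$. Fix $\Lambda$ so large that all possible benchmark margins exceed $1$ in absolute value. The slack at a point $z$ of copy $g$ is then a known function of $\min\{0,\langle w^g,z\rangle\}$.

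Let $\varepsilon=\frac1{32}\min\{1,\sqrt{G\Omega/(n\ell)}\}$. To draw an observation, choose $g$ uniformly, and then choose $z$ in copy $g$ with probability
$$
\frac{\mathrm{wt}(z)\,(1-\varepsilon\mathbf 1\{z\in M(w^g)\})}{\Omega-\varepsilon\ell}.
$$
If a linear rule has component $w'$ in copy $g$, its conditional excess risk on that copy is
$$
\frac{\mathrm{wt}(\mathrm{err}(w'))-\mathrm{wt}(\mathrm{err}(w^g))+\varepsilon\,\mathrm{wt}(M(w^g)\setminus\mathrm{err}(w'))}{\Omega-\varepsilon\ell}.
$$
This is nonnegative, so $w^*$ is a best linear rule. It is at least $\varepsilon/\Omega$ unless $w'$ solves $w^g$.

Let $B_g$ be the event that the learner makes at most $q$ requests in copy $g$ and solves $w^g$. Consider a second experiment with the same benchmark, in which $\varepsilon$ is replaced by $0$ in copy $g$ only. There the sample and the other $w^{g'}$ are independent of $w^g$. The learner, halted before any $(q+1)$st request in copy $g$, is then a randomized search strategy. Hence $B_g$ has probability at most $3/4$ in the second experiment.

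Given the benchmark, the $\chi^2$ divergence of one observation in the first experiment from one in the second is
$$
\frac{\varepsilon^2\ell(\Omega-\ell)}{G(\Omega-\varepsilon\ell)^2}\le\frac{4\varepsilon^2\ell}{G\Omega}.
$$
By Pinsker's inequality, the two samples are within total variation distance $\sqrt{2n\varepsilon^2\ell/(G\Omega)}\le1/16$. Thus $\Pr(B_g)\le13/16$ in the first experiment.

The expected number of copies receiving more than $q$ requests is at most $m/(q+1)\le G/16$. On average, therefore, at least $G/8$ copies are unsolved, and the excess risk is at least $\varepsilon/(8\Omega)$. Finally, an elite set fixed in advance induces a nonadaptive strategy. ∎

The simplest example has $D=1$, $Z=W=\{-1,+1\}$, unit weights and $M=\mathrm{err}$. It is $0$-hard. The resulting features take $d$ affinely independent values, on which every rule agrees with a linear one. Hence
$$
\Delta_{\rm any}(n,m)\gtrsim\sqrt{p/n}\qquad\text{for }m\le d/16.\tag{2}
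$$

### 4.2 A hidden chain of nested intervals

We hide $T$ nested intervals among $4T$ quadratic polynomials. Each interval is the set on which one polynomial is negative, and the identity of that polynomial determines the next interval. Finding it takes of order $T$ queries, although a polynomial occupies only three coordinates.

Fix an integer $k\ge1$, and put $T=4k$ and $K=4^T$. A *key* is a binary string $s$ of length $T-1$, identified with the integer it represents. For a string $\sigma$ of length at most $T-1$, the keys with prefix $\sigma$ form an integer interval $I_\sigma=\{a,\dots,a'\}$. Put $s_\sigma=a$ and
$$Q_\sigma(s)=(2s-2a+1)(2s-2a'-1).$$
On keys, $1\le|Q_\sigma|\le K$, and $Q_\sigma$ is negative exactly on $I_\sigma$.

A *block* is a pair $j=(c,i)\in\{0,1\}\times\{1,\dots,2T\}$. We call $c$ its *colour* and write $J_c$ for the blocks of colour $c$. A vector $w$ consists of real numbers $w_0,u_1,\dots,u_T$ and a polynomial $v_j$ of degree at most two for each block. Its dimension is $D=13T+1\le53k$. Write $u_{t,1}=u_t$ and $u_{t,0}=w_0-u_t$, and define the scales
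$$\theta_{T+1}=1,\qquad\theta_t=20K^2T^2\,\theta_{t+1}^2\quad(1\le t\le T).$$

**The benchmarks.** A member of $W$ is specified by blocks $j_t=(b_t,i_t)$, $1\le t\le T$, with arbitrary bits $b_t$ and distinct indices $i_t$. It has
$$
w_0=1,\qquad u_t=b_t,\qquad v_{j_t}=\theta_tQ_{b_1\cdots b_{t-1}},\qquad v_j\equiv1\ \text{ for all other blocks}.
$$

**The forms.** The *light* forms are the evaluations $v_j(s)$, over all blocks and keys. Each has weight $1$.

The *heavy* forms have weight $2^T$ and serve to make the benchmarks optimal. The first is $w_0$. For each $t\le T$ and each $\sigma$ of length $t-1$, put
$$
H_\sigma=K\Big(\theta_{t+1}w_0+\sum_{r<t}\theta_{r+1}u_{r,1-\sigma_r}\Big).
$$
For every colour $c$ and every $J\subseteq J_c$ with $|J_c\setminus J|=\#\{r<t:\sigma_r=c\}$, include the heavy form
$$
(2T+2)H_\sigma-\theta_tu_{t,c}-\sum_{j\in J}v_j(s_\sigma).\tag{3}
$$
For every block $j$ and every $s\in I_\sigma$, include the heavy form
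$$
3H_\sigma+K^{-1}v_j(s_\sigma)-v_j(s).\tag{4}
$$
There are at most $4^T$ light and $4\cdot8^T$ heavy forms, so $\Omega\le5\cdot16^T$. We take $M(w)=\mathrm{err}(w)$.

**Lemma 4.2 (Optimality of the benchmarks).** *Every $w\in W$ is optimal, no form vanishes at it, and*
$$
\mathrm{err}(w)=\{v_{j_t}(s):1\le t\le T,\ s\in I_{b_1\cdots b_{t-1}}\}.\tag{5}
$$

*Proof.* **The heavy forms are positive on $W$.** Fix $w\in W$ and $\sigma$ of length $t-1$. Let $r$ be the first index with $b_r\ne\sigma_r$, or let $r=t$ if there is none. Then $H_\sigma\ge K\theta_{r+1}$.

Call the blocks $j_1,\dots,j_r$ *early*. For $r'\le r$ the string $b_1\cdots b_{r'-1}$ is a prefix of $\sigma$, so
$$-K\theta_{r'}\le v_{j_{r'}}\le-\theta_{r'}\quad\text{on }I_\sigma.$$
Every other block satisfies $|v_j|\le K\theta_{r+1}\le H_\sigma$ on all keys. Thus (4) is at least $3H_\sigma$ for an early block and at least $H_\sigma$ for any other.

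In (3), each summand $v_j(s_\sigma)$ is at most $H_\sigma$. There are three cases.

- If $r<t$, then $\theta_tu_{t,c}\le\theta_{r+1}\le H_\sigma$.
- If $r=t$ and $b_t\neq c$, then $u_{t,c}=0$.
- If $r=t$ and $b_t=c$, there are $|J_c\setminus J|+1$ early blocks of colour $c$. One of them lies in $J$, and its summand is at most $-\theta_t$.

In each case (3) is at least $H_\sigma>0$. This proves (5), and the set (5) has weight $\sum_t2^{T-t}=2^T-1$.

**No vector does better.** Let $w\in\mathbb R^D$. We may assume that all heavy forms are positive at $w$, and rescale so that $w_0=1$.

Suppose that before stage $t$ we have a string $\sigma$ of length $t-1$ and distinct blocks $j'_1,\dots,j'_{t-1}$ such that, for all $r<t$,
$$
j'_r\in J_{\sigma_r},\qquad v_{j'_r}<0\ \text{ on }I_{\sigma_1\cdots\sigma_{r-1}},\qquad u_{r,1-\sigma_r}<\frac1{2\theta_{r+1}}.
$$
This is vacuous for $t=1$. It implies $H_\sigma\le K(\theta_{t+1}+T-1)\le KT\theta_{t+1}$.

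Call a colour $c$ *open* if $u_{t,c}\ge1/(2\theta_{t+1})$. Since $u_{t,0}+u_{t,1}=1$, some colour is open. For an open colour $c$, positivity of (3) with $J=J_c\setminus\{j'_1,\dots,j'_{t-1}\}$ gives
$$
\sum_{j\in J}v_j(s_\sigma)<(2T+2)KT\theta_{t+1}-10K^2T^2\theta_{t+1}\le-6K^2T^2\theta_{t+1}.
$$
As $|J|\le2T$, some $j\in J$ has $v_j(s_\sigma)<-3K^2T\theta_{t+1}$. Positivity of (4) then gives $v_j<0$ on all of $I_\sigma$. Each open colour therefore supplies a new block with at least $2^{T-t}$ errors.

If both colours are open, the error weight is at least $\sum_{r<t}2^{T-r}+2\cdot2^{T-t}=2^T$. Otherwise let $\sigma_t$ be the open colour, let $j'_t$ be its new block, and continue. After $T$ stages the error weight is at least $2^T-1$. ∎

### 4.3 The cost of finding the chain

A strategy can skip levels by guessing digits of the key. The following encoding argument shows that this saves at most a constant factor.

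**Lemma 4.3 (Quadratic hardness).** *The problem of Section 4.2 is $(k^2-1)$-hard.*

*Proof.* It suffices to consider deterministic strategies. If the output solves $w$, its error set is (5), in which $j_T$ is the only block with exactly one error. Append one query, to the error in such a block of the output whenever there is one. The strategy now makes at most $k^2$ queries.

Say that a query *hits level $t$* if it is $v_{j_t}(s)$ with $s\in I_{b_1\cdots b_{t-1}}$. Only hits receive nonzero answers. A *record* is a hit whose level exceeds those of all earlier hits. If the strategy succeeds, its last record has level $T$.

Describe a benchmark on which the strategy succeeds by the times of the records, their levels, and the indices $i_t$ at the levels that are not record levels. We claim that this description determines the benchmark.

Replay the strategy, maintaining $j_1,\dots,j_r$, where $r$ is the latest record level (initially $r=0$). A query that is not a record can hit only a level at most $r$, so its answer can be computed. At a record $v_j(s)$ of level $t$, we learn $j_t=j$ and read $b_1,\dots,b_{t-1}$ from $s$. The description supplies $i_{r+1},\dots,i_{t-1}$. Hence $j_1,\dots,j_t$ and the answer are known, and the claim follows by induction.

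There are at most $\binom{k^2}{h}\binom Th(2T)!/(T+h)!$ descriptions with $h$ records, while $|W|=2^T(2T)!/T!$. The success probability is therefore at most
$$
2^{-T}\sum_{h=1}^T\binom{k^2}{h}\binom ThT^{-h}
\le2^{-T}\sum_{h\ge0}\Big(\frac{k^h}{h!}\Big)^2
\le\Big(\frac{e^2}{16}\Big)^k<\frac12 .\qquad∎
$$

### 4.4 The elite-size threshold

**Theorem 4.4 (Quadratic threshold).** *There are universal constants $c_0,c_1>0$ such that the following hold for all $n\ge p\ge1$.*

*(a) If $m\le c_0p^2$, then*
$$e^{-c_1m/p}\sqrt{p/n}\ \lesssim\ \Delta_{\rm lin}(n,m)\ \lesssim\ \sqrt{p/n}.$$

*(b) If $m\ge(p+1)(p+2)$, then*
$$\frac p{8n}\le\Delta_{\rm lin}(n,m)\le\frac{p+1}{n+1}.$$

*Proof.* Part (b) combines Proposition 2.2 and Theorem 3.1. The upper bound in (a) is the classical bound for empirical risk minimization, which uses no slacks (Boucheron et al., 2005).

For the lower bound take $c_0=10^{-6}$. If $d<106$, then $m\le d/16$ and (2) applies. Otherwise put $k=\max\{1,\lceil1696m/d\rceil\}$. Then $D\le53k\le d$, so $G\ge d/(106k)$ and
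$$Gk^2/16\ge dk/1696\ge m.$$
Lemmas 4.1–4.3 apply with $q=k^2-1$. Since $\ell\le\Omega\le5\cdot2^{16k}$ and $G\le n$, inequality (1) gives
$$
\Delta_{\rm lin}(n,m)\ge\frac{2^{-16k}}{1280}\sqrt{\frac d{106kn}}\gtrsim2^{-17k}\sqrt{\frac pn}.
$$
The claim follows from $k\le1+1696m/p$. ∎

**Statistical interpretation.** Fix $p$ and let $n$ grow. With $c_0p^2$ elites, guidance improves only the constant in the minimax risk. With $(p+1)(p+2)$ elites it gives the same rate as all $n$ slacks. The lower bound covers every loss, every tuning rule and every selection rule in the protocol of Section 3.1, regardless of computational cost.

## 5 Other Forms of Elite Guidance

### 5.1 Voting classifiers

A quadratic budget is unnecessary if the output need not be a single hyperplane. The next proof combines the minimax view of boosting (Freund and Schapire, 1996), the sampling of voters (Schapire et al., 1998) and the majority-of-three argument of Aden-Ali et al. (2024).

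**Theorem 5.1 (Linear threshold for unrestricted classifiers).** *If $m\le d/16$, then $\Delta_{\rm any}(n,m)\asymp\sqrt{p/n}$. If $m\ge9d$, then $\Delta_{\rm any}(n,m)\asymp p/n$.*

*Proof.* In view of (2), Proposition 2.2 and empirical risk minimization, only the last upper bound remains.

**A base learner.** Use $\lfloor n/3\rfloor$ observations, and maintain $V$ as in Section 3.2. Suppose that some distribution on the observations outside $V$ gives every linear rule error at least $1/3$. Draw an observation from it and request its slack. With probability at least $1/3$ the benchmark errs there, and $\dim V$ increases. Repeat while such a distribution exists. The expected number of requests is at most $3d$.

When the process stops, the minimax theorem gives a finitely supported distribution $\nu$ on linear rules such that
$$\nu\{w:\langle w,z_i\rangle>0\}\ge2/3\qquad\text{whenever }z_i\notin V.$$
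Predict with the benchmark when $(1,\mathbf x)\in V$, and with the $\nu$-weighted majority otherwise. This rule is correct wherever the benchmark is, except possibly on
$$F=\big\{z\notin V:\nu\{w:\langle w,z\rangle>0\}\le1/2\big\}.$$

**A conditional bound.** Fix a set $A$ with $\mathbb P(A)>0$, and let $N$ be the number of these observations in $A$. Given $N$, they are i.i.d. from $\mathbb P(\cdot\mid A)$. If $N\ge1$, draw $L=\lceil72\lambda(N)\rceil$ independent rules from $\nu$. Let $F'$ be the set of $z\notin V$ on which at most $7L/12$ of them are correct.

By Hoeffding's inequality, each point of $F$ belongs to $F'$ with probability at least $1/2$. Each observation belongs to $F'$ with probability at most $e^{-L/72}\le d/N$. Apply Lemma 2.3 to the class of possible sets $F'$ and average over the drawn rules. This gives $\frac12\mathbb P(F\mid A)\le2d/N+3\Gamma_N$, with $\mathbb E[\Gamma_N\mid N]\lesssim d\lambda(N)^2/N$. Since also $\mathbb P(F\mid A)\le1$, for all $N\geq0$ we have
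$$
\mathbb E[\mathbb P(F\mid A)\mid N]\lesssim\Big(\frac d{N+1}\Big)^{3/4}.
$$
Now $\mathbb E(N+1)^{-1}\le3/(n\mathbb P(A))$, so Jensen's inequality yields
$$\mathbb E\,\mathbb P(F\mid A)\lesssim\Big(\frac d{n\mathbb P(A)}\Big)^{3/4}.\tag{6}$$

**Three runs.** Let $g(z)=\Pr(z\in F)$. Taking $A=\{g>t\}$ in (6) gives $\mathbb P(g>t)\lesssim t^{-4/3}d/n$. Therefore
$$\int g^2\,d\mathbb P=\int_0^12t\,\mathbb P(g>t)\,dt\lesssim d/n.$$
Run the base learner independently on three disjoint subsamples and return the majority. It can err where the benchmark is correct only on the intersection of two of the three sets $F$. Its expected excess risk is thus at most $3\int g^2d\mathbb P$, and its budget is $9d$. ∎

### 5.2 Elite sets fixed in advance

This protocol includes taking as elites the support vectors of any collection of machines fitted to the sample without the benchmark.

**Theorem 5.2 (Rate without sequential selection).** *For integers $3\le p\le m\le n$,*
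$$\frac p{\sqrt{mn}}\ \lesssim\ \Delta_{\rm fix}(n,m)\ \lesssim\ \frac{p\log(e+n/p)}{\sqrt{mn}}.$$

*Proof.* **Upper bound.** Request the first $m$ slacks. Among linear rules that err on exactly the same elites as $w^*$, let $\hat w$ minimize the error on the full sample. Let $A$ be the set where only $\hat w$ errs, and $B$ the set where only $w^*$ errs.

Lemma 2.3 gives $\mathbb P(A\cup B)\le3\Gamma_m$. Since $\mathbb P_n(A)\le\mathbb P_n(B)$, a second application gives
$$R(\hat w)-R(w^*)=\mathbb P(A)-\mathbb P(B)\le2\sqrt{3\Gamma_m\Gamma_n}+2\Gamma_n.$$
Take expectations and use the Cauchy–Schwarz inequality.

**Lower bound.** Let $D=4$, $G=\lfloor d/4\rfloor$ and $q=\lceil16m/G\rceil$. A vector consists of a real number $u$ and a polynomial $v$ of degree at most two. For $s=1,\dots,2q$, take the three forms
$$v(s),\qquad u-v(s),\qquad-u-v(s),$$
with unit weights. A positive combination of them vanishes, so every vector has an error in each triple.

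Let $W$ consist of the vectors with $u=\pm2$ and $v(s)=1-4(s-s^*)^2$, where $s^*\in\{1,\dots,2q\}$. For $s\ne s^*$ the only error in triple $s$ is $v(s)$. In triple $s^*$ there is a single error, determined by the sign of $u$, and we mark it. These vectors are therefore optimal.

A nonadaptive strategy with $q$ queries misses triple $s^*$ with probability at least $1/2$. Its answers then do not depend on $u$, and its output solves at most one of the two signs. Thus the problem is $q$-hard against nonadaptive strategies. Apply (1) with $\ell=1$ and $\Omega=6q\asymp m/p$. ∎

**Remark 5.3 (The magnitude of a slack matters).** Suppose that a request reveals only whether the benchmark errs. Then both bounds of Theorem 5.2 hold even for sequential linear learners. The upper bound uses nothing more. In the lower bound, the answers are fixed until a query lands in triple $s^*$, so adaptivity does not help.

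### 5.3 Continuous features

The distributions of Section 4 have atoms and many linear dependencies. Some such degeneracy is necessary when slacks are reported exactly. The configuration used below is of the kind appearing in the selection theorem of Pach (1998).

**Proposition 5.4 (General position).** *There is a linear learner making at most $2d$ requests whose expected excess risk is at most $A_p\log(2n)/n$ whenever $\mathbf X$ has a density. Here $A_p$ depends only on $p$.*

*Proof.* Almost surely, any $d$ of the $z_i$ are linearly independent. Call $d+1$ observations a *simplex* if their convex hull contains $0$. A *frame* consists of $d+1$ disjoint groups of $d$ observations such that every transversal is a simplex.

If a frame exists, the benchmark errs on the whole of some group, since it cannot be correct on a whole simplex. Request slacks group by group, leave a group at its first zero, and stop after $d$ positive answers. This takes at most $2d$ requests and determines $w^*$, which we return.

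Suppose the sample contains $N$ disjoint simplices. By the colourful Carathéodory theorem (Bárány, 1982), any $d+1$ of them have a transversal that is a simplex. Their $(d+1)N$ points thus span at least $\binom N{d+1}$ simplices. By Erdős (1964), every sufficiently large $(d+1)$-uniform hypergraph of fixed positive density contains a complete $(d+1)$-partite hypergraph with parts of size $d$. Hence a frame exists once $N\ge N_0(d)$.

If there is no frame, deleting a maximal family of disjoint simplices removes at most $(d+1)N_0(d)$ points. By Carathéodory's theorem, the convex hull of the rest misses $0$, so some linear rule classifies them all correctly. Return an empirical risk minimizer and apply Lemma 2.3. ∎

**Table 1.** Summary of the distribution-free guarantees. The last entry is up to logarithmic factors.

| Selection of elites | Output | Elites needed for the rate $p/n$ |
|---|---|---|
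| By the benchmark | Linear | At most $p+1$ |
| Sequentially, by the learner | Unrestricted | $\Theta(p)$ |
| Sequentially, by the learner | Linear | $\Theta(p^2)$ as $n\to\infty$ |
| In advance, by the learner ($p\ge3$) | Linear | Of order $n$ |

## 6 Discussion and future work

We have shown that the elite set needed for the full benefit of benchmark slacks does not grow with the sample size. Its worst-case size is quadratic in the dimension for a linear classifier, and linear in the dimension for a vote.

The threshold is determined for large $n$. At finite $n$, Theorem 4.4 shows that the rate $p/n$ requires of order $p\min\{p,\log(n/p)\}$ elites once $n/p$ exceeds a suitable constant. This matches Theorem 3.1 only when $n$ is exponential in $p$, and we do not know whether $O(p\log n)$ elites always suffice.

The benchmarks in Section 4 minimize classification risk, as in the Oracle SVM. Population hinge-risk minimizers might admit smaller elite sets. Finally, our sequential procedures use exact slacks and a finite-dimensional feature space. Noisy slacks and infinite-dimensional kernels will require a quantitative substitute for the dimension argument.
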